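\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,xspace}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue,bookmarks=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\defn}{\coloneqq}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cb}{c_{\mathrm{b}}}
\newcommand{\LCB}{\mathsf{LCB}}
\newcommand{\re}{\mathsf{ref}}
\newcommand{\adv}{\mathsf{adv}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\LCBQ}{\textsf{LCB-Q}\xspace}
\newcommand{\LCBQR}{\textsf{LCB-Q-Advantage}\xspace}
\newcommand{\avg}[1]{\big\langle #1\big\rangle_n}

\title{Pessimistic Q-Learning for Offline Reinforcement Learning:\\ A Short Proof of Near-Optimal Sample Complexity}
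\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pessimistic Q-learning extracts a policy from logged episodes in one pass, without estimating a transition model. Shi, Li, Wei, Chen and Chi (2022) showed that its variance-reduced version, \LCBQR, has near-optimal sample complexity in finite-horizon Markov decision processes under single-policy concentrability. We give a short, self-contained proof of this theorem, for the same algorithm and the same penalties, with smaller logarithmic factors. Instead of summing value errors over episodes, we study in each state the maximum over $k$ of $k$ times the error at episode $k$. This quantity obeys a one-step Bellman inequality, and unrolling that inequality proves the theorem. All the randomness is handled by one elementary concentration bound. The guarantee for the basic algorithm \LCBQ follows from the same recursion.
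\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In offline reinforcement learning (RL), an agent must find a good policy from episodes that another policy has already collected. Such data may cover only a small part of the state-action space. The principle of pessimism addresses this by lowering each value estimate according to its uncertainty, so that it suffices for the data to cover a single optimal policy \citep{jin2021,rashidinejad2021,xie2021}.

\citet{shi2022} showed that this principle yields near-optimal guarantees for Q-learning. Consider a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$, and a dataset of $T$ transitions with concentrability coefficient $C^\star$. Their main theorem says that, with probability at least $1-\delta$, the suboptimality of the policy returned by \LCBQR is at most a constant times
\begin{equation}\label{eq:original}
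\sqrt{\frac{H^4SC^\star\iota^5}{T}}+\frac{H^5SC^\star\iota^4}{T},
\qquad \iota\defn\log\frac{SAT}{\delta}.
\end{equation}
For accuracy $\varepsilon\le 1/H$, this meets the lower bound of order $H^4SC^\star/\varepsilon^2$ samples \citep{xie2021} up to logarithmic factors.

The proof of \eqref{eq:original} is long, largely because it follows the template of a regret analysis. It sums errors over episodes with weights given by the optimal policy, whereas updates occur at the visits of the behavior policy. Passing between the two requires importance-weighted martingales, for the first, second and fourth powers of the errors. Their variances are controlled by the preliminary rate for \LCBQ, and the argument closes with a self-bounding inequality. This paper shows that all of these steps can be dropped.

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c}
\toprule
 & \citet{shi2022} & this paper\\
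\midrule
quantity propagated over $h$ & $\sum_{k,s}d_h^{\pi^\star}(s)\,(V_h^\star-V_h^k)(s)$ & $\max_k\, k\,(V_h^\star-V_h^k)(s)$\\[2pt]
passage from visits to episodes & importance-weighted martingales & visit counts\\[2pt]
noise of the reference & one martingale across epochs & one sample mean per epoch\\[2pt]
preliminary rate for \LCBQ & needed & not needed\\[2pt]
logarithms in the two terms & $\iota^{5/2}$ and $\iota^4$ & $\iota^{1/2}$ and $\iota^2$\\
\bottomrule
\end{tabular}
\caption{The two analyses of \LCBQR.}\label{tab:compare}
\end{table}

\subsection{Main contributions}

We prove \eqref{eq:original} with $\iota^5$ and $\iota^4$ replaced by $\iota$ and $\iota^2$, without changing the algorithm or restricting $T$. Two observations account for the simplification (see Table~\ref{tab:compare}).
\begin{itemize}
\item \emph{An error bound of the form $W/k$ survives a Q-learning step.} After about $H^2\iota$ visits, the visit count of a state-action pair is proportional to the episode index $k$, up to a factor $1+1/H$. The learning rates average the sequence $1/i$, $i\le n$, to $1/n$, up to the same factor. A bound $W_{h+1}/k$ at step $h+1$ therefore gives a bound $W_h/k$ at step $h$, state by state. The reference values are earlier iterates, so the same bound controls them too.
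\item \emph{The noise of the reference can be bounded one epoch at a time.} Within an epoch, it is the error of an ordinary sample mean. At the $i$-th visit this error is at most a multiple of $1/i$, so the same averaging inequality applies. No cancellation between epochs is needed.
\end{itemize}

\subsection{Related works}

\paragraph{Pessimism in tabular offline RL.}
The closest work is \citet{shi2022}. We take from it both algorithms, their unrolled update rules, and the backward induction that deduces pessimism from valid penalties and monotone values. \citet{yan2023} analyze discounted analogues, \citet{woo2024} study a federated variant with Hoeffding-type penalties, and the monograph of \citet{chen2026} includes an account of \LCBQ. We know of no other proof of \eqref{eq:original} for \LCBQR. Model-based methods attain the optimal rate \citep{xie2021,yin2021}, even for the full range of $\varepsilon$ \citep{li2024}, but those results concern different algorithms. Our last step, which combines Cauchy--Schwarz with the law of total variance \citep{azar2013}, is standard in that literature.

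\paragraph{Q-learning and variance reduction.}
The learning rate $(H+1)/(H+n)$ and the idea of losing only a factor $1+O(1/H)$ per step are due to \citet{jin2018}. The reference-advantage updates descend from \citet{zhang2020} and \citet{li2021}. Induction on a polynomially decaying error bound is classical in stochastic approximation \citep{chung1954}, and \citet{qu2020} use it for Q-learning in the sup norm under full coverage. Here each state has its own bound, which is what permits partial coverage.

\paragraph{Empirical Bernstein inequalities.}
Our concentration bound is a weighted version of known inequalities. Its proof uses the exponential supermartingale of \citet{fan2015} and \citet{howard2021}, in the simple form given by $\log(1+x)\ge x-x^2$ \citep{cesa2007}. We include the proof and claim no novelty for it.

\subsection{Notation and paper organization}

We write $[n]=\{1,\dots,n\}$ and $\kappa\defn1+1/H$. Inequalities and squares of vectors are entrywise. The symbol $\lesssim$ hides an absolute constant. The letter $c$ denotes a constant that depends only on the algorithm's constant $\cb$ and may change between occurrences. If $A=1$ every policy is optimal, so we assume $A\ge2$. In particular, $\iota\ge\log2$.

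Section~\ref{sec:background} describes the model, and Section~\ref{sec:algorithms} states the algorithms and theorems. Section~\ref{sec:analysis} derives the theorems from three lemmas, and Section~\ref{sec:discussions} records some consequences. The appendices prove all the lemmas.

\section{Background and problem formulation}\label{sec:background}

\subsection{Tabular finite-horizon MDPs}

The MDP has a state space $\cS$ of size $S$ and an action space $\cA$ of size $A$. Taking action $a$ in state $s$ at step $h\in[H]$ earns a deterministic reward $r_h(s,a)\in[0,1]$. The next state is drawn from the probability row vector $P_{h,s,a}$, and the first state is drawn from $\rho$.

For a policy $\pi$, let $V_h^\pi(s)\in[0,H]$ be the expected reward collected in steps $h,\dots,H$ starting from $s$. Let $V_1^\pi(\rho)$ be the mean of $V_1^\pi$ under $\rho$. A deterministic policy satisfies the Bellman equation
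\[
V_h^\pi(s)=r_h(s,\pi_h(s))+P_{h,s,\pi_h(s)}V_{h+1}^\pi,\qquad V^\pi_{H+1}=0.
\]
We fix a deterministic optimal policy $\pi^\star$, so that $V_h^\star\defn V_h^{\pi^\star}\ge V_h^\pi$ for all $\pi$ and $h$. Finally, $d_h^\pi(s)$ and $d_h^\pi(s,a)$ are the probabilities that an episode generated by $\pi$ is at $s$, respectively $(s,a)$, at step $h$.

\subsection{Offline RL under single-policy concentrability}

The data are $K$ independent episodes generated by a behavior policy $\mu$, and $T=KH$.

\begin{assumption}[single-policy concentrability]\label{ass}
For some finite $C^\star\ge1$, we have $d_h^{\pi^\star}(s,a)\le C^\star d_h^\mu(s,a)$ for all $(h,s,a)$.
\end{assumption}

Put $d_h^\star(s)\defn d_h^{\pi^\star}(s)$ and $p_h(s)\defn d_h^\mu(s,\pi_h^\star(s))$. Sums $\sum_{h,s}$ run over the pairs with $d_h^\star(s)>0$. We use the assumption only through the facts that $p_h(s)>0$ for these pairs and that
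\begin{equation}\label{eq:coverage}
\sum_{h,s}\frac{d_h^\star(s)}{p_h(s)}\le HSC^\star.
\end{equation}

\section{Pessimistic Q-learning: algorithms and theory}\label{sec:algorithms}

We recall the two algorithms of \citet{shi2022}. Both initialize all numerical tables to zero and keep the tables of step $H+1$ at zero. They read the episodes in order, and each episode in the order $h=1,\dots,H$. We call a triple $(h,s,a)$ a \emph{cell}. The rules below describe the $n$-th visit to a cell, with next state $s'$ and learning rate $\eta_n\defn(H+1)/(H+n)$.

\subsection{\LCBQ}

The basic algorithm performs the update
\begin{equation}\label{eq:lcb-update}
Q_h^\LCB(s,a)\leftarrow(1-\eta_n)Q_h^\LCB(s,a)+\eta_n\Big\{r_h(s,a)+V_{h+1}(s')-\cb\sqrt{H^3\iota^2/n}\Big\}.
\end{equation}
If now $\max_{a'}Q_h^\LCB(s,a')\ge V_h(s)$, it sets $V_h(s)$ to this maximum and $\pi_h(s)$ to a maximizer. The initial policy is arbitrary, and the final policy is the output $\widehat\pi$.

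\subsection{Theoretical guarantees for \LCBQ}

\begin{theorem}\label{thm:lcb}
Let Assumption~\ref{ass} hold, let $\delta\in(0,1)$, and let $\cb$ be a sufficiently large absolute constant. With probability at least $1-\delta$, the output of \LCBQ satisfies
\[
V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\le c\sqrt{\frac{H^6SC^\star\iota^2}{T}}.
\]
\end{theorem}

This implies Theorem~1 of \citet{shi2022}, which has $\iota^3$ in place of $\iota^2$.

\subsection{\LCBQR}

The second algorithm groups the episodes into epochs. Epoch $m\ge1$ consists of the $2^m$ episodes $2^m-1,\dots,2^{m+1}-2$. We allow the last epoch to be incomplete.

\paragraph{The references.}
Three tables stay fixed during epoch $m$, and all three are zero when $m=1$.
\begin{itemize}
\item $\overline V^\nxt$ is the table $V$ as it stood at the start of epoch $m$.
\item $\overline V$ is the table $V$ as it stood at the start of epoch $m-1$. It is thus the $\overline V^\nxt$ of epoch $m-1$.
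\item $\overline\mu_h(s,a)$ is the average of this $\overline V_{h+1}$ over the next states observed at the cell during epoch $m-1$. It is zero if that epoch had no visit to the cell.
\end{itemize}

\paragraph{The penalty.}
Each cell keeps running first and second moments of two sequences, over all its visits so far. The first is $\overline V^\nxt_{h+1}(s')$, averaged with step size $1/n$. The second is $(V_{h+1}-\overline V_{h+1})(s')$, averaged with step size $\eta_n$. Let $v_n^\re$ and $v_n^\adv$ be the resulting variances (second moment minus squared mean), with the $n$-th visit included. Set $B_0\defn0$ and
\begin{align*}
B_n&\defn\cb\sqrt{\frac{\iota}{n}}\Big(\sqrt{v_n^\re}+\sqrt{Hv_n^\adv}\Big),\\
\overline b_n&\defn B_n+\frac{1-\eta_n}{\eta_n}(B_n-B_{n-1})+\cb\frac{H^{7/4}\iota}{n^{3/4}}+\cb\frac{H^2\iota}{n}.
\end{align*}

\paragraph{The updates.}
The algorithm performs \eqref{eq:lcb-update}, followed by
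\begin{align}
\overline Q_h(s,a)&\leftarrow(1-\eta_n)\overline Q_h(s,a)+\eta_n\big\{r_h(s,a)+(V_{h+1}-\overline V_{h+1})(s')+\overline\mu_h(s,a)-\overline b_n\big\},\label{eq:adv-update}\\
Q_h(s,a)&\leftarrow\max\big\{Q_h(s,a),\,Q_h^\LCB(s,a),\,\overline Q_h(s,a)\big\},\qquad
V_h(s)\leftarrow\max_{a'}Q_h(s,a').\notag
\end{align}
Its policy $\pi$ is greedy with respect to $Q$, and the final policy is the output $\widehat\pi$.

\subsection{Theoretical guarantees for \LCBQR}

\begin{theorem}\label{thm:adv}
Let Assumption~\ref{ass} hold, let $\delta\in(0,1)$, and let $\cb$ be a sufficiently large absolute constant. With probability at least $1-\delta$, the output of \LCBQR satisfies
\[
V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\le c\bigg(\sqrt{\frac{H^4SC^\star\iota}{T}}+\frac{H^5SC^\star\iota^2}{T}\bigg).
\]
\end{theorem}

Since $\iota\ge\log2$, this implies \eqref{eq:original}, which is Theorem~2 of \citet{shi2022}.

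\section{Analysis}\label{sec:analysis}

We treat the two algorithms together. Statements about references or barred quantities concern only \LCBQR. A superscript $k\in[K+1]$ marks the value of a table after $k-1$ episodes, so $\widehat\pi=\pi^{K+1}$.

When a cell $(h,s,a)$ is fixed, we abbreviate
\[
r=r_h(s,a),\qquad P=P_{h,s,a},\qquad p=d_h^\mu(s,a),\qquad f^\star=V_{h+1}^\star .
\]
Let $N^k$ be the number of visits to the cell before episode $k$. Its $i$-th visit occurs in episode $k_i$ and has next state $s_i'$. We write $f_i$, $g_i$, $g_i^+$ and $\overline\mu_i$ for the values of $V_{h+1}$, $\overline V_{h+1}$, $\overline V^\nxt_{h+1}$ and $\overline\mu_h(s,a)$ used at that visit. In particular, $f_i=V_{h+1}^{k_i}$. The numbers $Q_n^\LCB$ and $\overline Q_n$ produced at the $n$-th visit are the \emph{estimates} of the cell. The update rules give three properties.
\begin{itemize}
\item[(P1)] $0=V_h^1\le V_h^2\le\cdots\le V_h^{K+1}$.
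\item[(P2)] $V_h^k(s)$ is at least every estimate produced before episode $k$ at a cell $(h,s,\cdot)$. It is either zero or equal to an estimate produced before episode $k$ at $(h,s,\pi_h^k(s))$.
\item[(P3)] $0\le g_i\le g_i^+\le f_i$, and $g_i=V_{h+1}^{k'}$ for some $k'\in[k_i/6,k_i]$. Indeed, $k'=1$ in the first epoch, and $k'=2^{m-1}-1\ge(2^{m+1}-2)/6$ in epoch $m\ge2$.
\end{itemize}

Define $\eta_i^n\defn\eta_i\prod_{j=i+1}^n(1-\eta_j)$ and $\avg{x_i}\defn\sum_{i=1}^n\eta_i^nx_i$. As verified in Appendix~\ref{app:rates},
\begin{equation}\label{eq:rates}
\sum_{i=1}^n\eta_i^n=1,\qquad
\eta_i^n\le\eta_n\le\frac{2H}{n},\qquad
n^{-\alpha}\le\avg{i^{-\alpha}}\le\kappa n^{-\alpha}\quad(0\le\alpha\le1).
\end{equation}
Unrolling \eqref{eq:lcb-update} and \eqref{eq:adv-update} writes each estimate as a target, plus noise, minus a penalty:
\begin{equation}\label{eq:unroll}
Q_n^\LCB=r+\avg{Pf_i}+\xi_n-\beta_n,\qquad
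\overline Q_n=r+\avg{Pf_i}+\overline\xi_n-\overline\beta_n,
\end{equation}
where
\begin{align*}
\xi_n&\defn\avg{f_i(s_i')-Pf_i},&
\overline\xi_n&\defn\avg{(f_i-g_i)(s_i')-P(f_i-g_i)}+\avg{\overline\mu_i-Pg_i},\\
\beta_n&\defn\cb\sqrt{H^3\iota^2}\,\avg{i^{-1/2}},&
\overline\beta_n&\defn\avg{\overline b_i}=B_n+\cb\iota\,\avg{H^{7/4}i^{-3/4}+H^2i^{-1}}.
\end{align*}
The last equality is a telescoping sum, because the $B$-terms of $\eta_i\overline b_i$ equal $B_i-(1-\eta_i)B_{i-1}$.

Appendix~\ref{app:event} defines an event $\cE$ of probability at least $1-\delta$. The rest of this section is a deterministic argument on $\cE$. The first lemma compares visit counts with episode indices, and the second says that the penalties dominate the noise. They are proved in Appendices~\ref{app:clock} and~\ref{app:pessimism}.

\begin{lemma}\label{lem:clock}
Let $L\defn800H^2\iota$. On $\cE$, for every cell with $p>0$, every $k\in[K+1]$ and every $n\in\{N^k,N^k+1\}$,
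\[
\max\{n,kp\}>L\qquad\Longrightarrow\qquad kp/\kappa\le n\le\kappa kp .
\]
\end{lemma}

\begin{lemma}\label{lem:pessimism}
Let $\cb$ be a sufficiently large absolute constant. On $\cE$, every cell satisfies $|\xi_n|\le\beta_n$ and $|\overline\xi_n|\le\overline\beta_n$ for $1\le n\le N^{K+1}$. Moreover, $V_h^k\le V_h^{\pi^k}\le V_h^\star$ for all $h\in[H+1]$ and $k\in[K+1]$.
\end{lemma}

\subsection{A recursion common to both algorithms}

The central quantity is
\[
W_h(s)\defn\max_{k\in[K+1]}\,k\,\big(V_h^\star(s)-V_h^k(s)\big)\ge0,\qquad\text{so that } W_{H+1}=0 .
\]
Fix a cell $(h,s,\pi_h^\star(s))$ with $p=p_h(s)>0$, and put
\begin{equation}\label{eq:y}
y\defn\kappa p\,PW_{h+1}+HL .
\end{equation}

\paragraph{Step 1: from episodes to visits.}
For every $i\le N^{K+1}$,
\begin{equation}\label{eq:envelope}
P(f^\star-f_i)\le\frac{y}{i}\qquad\text{and}\qquad P(f^\star-g_i)\le\frac{6y}{i}.
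\end{equation}
If $i\le L$, both left-hand sides are at most $H\le y/i$. If $i>L$, Lemma~\ref{lem:clock} with $(k,n)=(k_i,i)$ gives $1/k_i\le\kappa p/i$. The claim then follows from $f^\star-f_i\le W_{h+1}/k_i$ and, by (P3), $f^\star-g_i\le6W_{h+1}/k_i$.

\paragraph{Step 2: from visits back to episodes.}
Let $k\in[K+1]$. If $kp\le L$, then $kp\,(V_h^\star(s)-V_h^k(s))\le HL\le y$. Otherwise, Lemma~\ref{lem:clock} shows that $n=N^k$ satisfies $kp\le\kappa n$ and $1\le n\le4Kp$. Using (P2), \eqref{eq:unroll} and Lemma~\ref{lem:pessimism}, and then \eqref{eq:envelope} and \eqref{eq:rates}, we get
\[
V_h^\star(s)-V_h^k(s)\le r+Pf^\star-Q_n^\LCB\le\avg{P(f^\star-f_i)}+2\beta_n\le\frac{\kappa y}{n}+2\beta_n .
\]
The same chain holds with $\overline Q_n$ and $\overline\beta_n$. Multiplying by $kp\le\kappa n$ and maximizing over $k$ yields
\begin{equation}\label{eq:key}
pW_h(s)\le\kappa^2y+4\max_n n\beta_n
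\qquad\text{and}\qquad
pW_h(s)\le\kappa^2y+4\max_n n\overline\beta_n .
\end{equation}
Here $n$ ranges over $1\le n\le\min\{N^{K+1},4Kp\}$, and an empty maximum is zero.

\paragraph{Step 3: unrolling along the optimal policy.}
For each algorithm, we will deduce from \eqref{eq:key} a Bellman inequality
\begin{equation}\label{eq:bellman}
W_h(s)\le\kappa^4P_{h,s,\pi_h^\star(s)}W_{h+1}+c\bigg(\sqrt{\frac{Ku_h(s)}{p_h(s)}}+\frac{H^3\iota^2}{p_h(s)}\bigg)
\end{equation}
with suitable $u_h(s)\ge0$. To see what this gives, note that $V_1^\star-V_1^{\widehat\pi}\le V_1^\star-V_1^{K+1}\le W_1/K$ by Lemma~\ref{lem:pessimism}. Average \eqref{eq:bellman} under $d_h^\star$ and iterate over $h$, using $d_1^\star=\rho$, $\sum_sd_h^\star(s)P_{h,s,\pi_h^\star(s)}=d_{h+1}^\star$ and $\kappa^{4H}\le e^4$. The result is
\begin{align}
V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)
&\le c\sum_{h,s}d_h^\star(s)\bigg(\sqrt{\frac{u_h(s)}{Kp_h(s)}}+\frac{H^3\iota^2}{Kp_h(s)}\bigg)\label{eq:instance}\\
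&\le c\bigg(\sqrt{\frac{H^2SC^\star U}{T}}+\frac{H^5SC^\star\iota^2}{T}\bigg),
\qquad U\defn\sum_{h,s}d_h^\star(s)u_h(s),\label{eq:final}
\end{align}
where the second line uses Cauchy--Schwarz, \eqref{eq:coverage} and $T=KH$.

\subsection{Analysis of \LCBQ}

By \eqref{eq:rates}, $n\beta_n\le c\sqrt{H^3\iota^2Kp}$ for $n\le4Kp$. Hence \eqref{eq:key} and \eqref{eq:y} give \eqref{eq:bellman} with $u_h(s)=H^3\iota^2$, and $U=H^4\iota^2$. The bound \eqref{eq:final} then equals $cH(x+x^2)$, where $x=\sqrt{H^4SC^\star\iota^2/T}$. The suboptimality is also at most $H$, so it is at most $cHx$. This proves Theorem~\ref{thm:lcb}.\qed

\subsection{Analysis of \LCBQR}

For the cell $(h,s,\pi_h^\star(s))$, write $\sigma^2=\sigma_h^2(s)\defn P(f^\star-Pf^\star)^2$. The bound \eqref{eq:envelope} controls both empirical variances in the penalty, which leads to the following lemma. Its proof is in Appendix~\ref{app:penalty}.

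\begin{lemma}\label{lem:penalty}
Let $\cb$ be as in Lemma~\ref{lem:pessimism}. On $\cE$, for every cell $(h,s,\pi_h^\star(s))$ with $p>0$ and every $1\le n\le N^{K+1}$,
\[
4n\overline\beta_n\le\frac{y}{H}+c\Big(\sqrt{n(\sigma^2+H)\iota}+H^3\iota^2\Big).
\]
\end{lemma}

Insert this into \eqref{eq:key}, and use $n\le4Kp$, $\kappa^2+1/H\le\kappa^3$ and \eqref{eq:y}. We obtain \eqref{eq:bellman} with
\[
u_h(s)=\big(\sigma_h^2(s)+H\big)\iota .
\]
Along an episode generated by $\pi^\star$, the terms $r_h(s_h,a_h)+V_{h+1}^\star(s_{h+1})-V_h^\star(s_h)$ are martingale differences with conditional variances $\sigma_h^2(s_h)$. Their sum is $\sum_hr_h(s_h,a_h)-V_1^\star(s_1)\in[-H,H]$. Therefore $\sum_{h,s}d_h^\star(s)\sigma_h^2(s)\le H^2$, and so $U\le2H^2\iota$. Now \eqref{eq:final} proves Theorem~\ref{thm:adv}.\qed

\section{Discussions}\label{sec:discussions}

Because the recursion holds state by state, it gives somewhat more than the theorems. For \LCBQR, inequality \eqref{eq:instance} is an instance-dependent bound of the kind that \citet{yin2021} proved for a model-based method, with $\sigma_h^2(s)+H$ in place of $\sigma_h^2(s)$. Both theorems also hold for the clipped coefficient of \citet{li2024}, which only requires $\min\{d_h^\star(s),1/S\}\le C^\star p_h(s)$. In that case $d_h^\star(s)/p_h(s)\le C^\star(1+Sd_h^\star(s))$, so \eqref{eq:coverage} holds up to a factor of $2$.

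We have not improved the power of $H$ in the second term of Theorem~\ref{thm:adv}. It arises in two places: the threshold $L$, and the absorption of the penalty into $y/H$. A wider range of optimal accuracies would require improving both. The proof also relies on the behavior policy being fixed, and so does not transfer directly to online exploration.

\appendix

\section{Technical lemmas}

\subsection{Preliminary facts}\label{app:rates}

We verify \eqref{eq:rates}. The weights sum to one because $\eta_1=1$. They increase with $i$, since $\eta_{i+1}^n/\eta_i^n=(H+i)/i$, so the largest is $\eta_n\le2H/n$. Next, $a_n\defn\avg{1/i}$ satisfies $a_1=1\le\kappa$ and, by induction,
\[
a_n=\frac{n-1}{H+n}\,a_{n-1}+\frac{H+1}{(H+n)n}\le\frac{\kappa}{H+n}+\frac{\kappa H}{(H+n)n}=\frac{\kappa}{n}.
\]
Jensen's inequality gives $\avg{i^{-\alpha}}\le a_n^\alpha\le\kappa n^{-\alpha}$. The lower bound holds because $i\le n$.

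\subsection{An empirical Bernstein inequality}

\begin{lemma}\label{lem:bernstein}
Let $X_1,\dots,X_n\in[0,R]$ be adapted to a filtration $(\cF_i)_{i\ge0}$. Let $w$ and $w_1,\dots,w_n\in[0,w]$ be deterministic with $\sum_iw_i=1$, and put
\[
\widehat M=\sum_iw_iX_i,\qquad M=\sum_iw_i\,\E[X_i\mid\cF_{i-1}],\qquad v=\sum_iw_i(X_i-\widehat M)^2 .
\]
For $t\ge1$, with probability at least $1-2n^2e^{-t}$,
\begin{align}
|\widehat M-M|&\le3\sqrt{wtv}+3wtR\label{eq:bern}\\
&\le\lambda\widehat M+6wtR/\lambda\qquad\text{for all }\lambda\in(0,1].\label{eq:relative}
\end{align}
\end{lemma}

\begin{proof}
By scaling, assume $R=1$. Fix $z\in\{1/n,2/n,\dots,1\}$ and $\theta=\pm1/(2wj)$ with $j\in[n]$. Then $Y_i\defn\theta w_i(X_i-z)$ lies in $[-\frac12,\frac12]$, where $e^{x-x^2}\le1+x$. Hence
\[
\E\big[e^{Y_i-Y_i^2}\mid\cF_{i-1}\big]\le1+\E[Y_i\mid\cF_{i-1}]\le e^{\E[Y_i\mid\cF_{i-1}]},
\]
and so $\exp\{\theta(\widehat M-M)-\sum_iY_i^2\}$ has expectation at most one. Also, $\sum_iY_i^2\le\theta^2w\,(v+(z-\widehat M)^2)$. Apply Markov's inequality and a union bound over the $2n^2$ pairs $(z,\theta)$. With the stated probability,
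\[
|\widehat M-M|\le2wtj+\frac{v+(z-\widehat M)^2}{2j}\qquad\text{for all such $z$ and $j$}.
\]
Since $w\ge1/n$ and $v\le1$, we may choose $z$ with $(z-\widehat M)^2\le w$, and $j=\max\{1,\lceil\sqrt{v/(wt)}\,\rceil\}\le n$. This gives \eqref{eq:bern}. Finally, \eqref{eq:relative} follows from $v\le R\widehat M$ and the AM--GM inequality.
\end{proof}

\subsection{The event $\cE$}\label{app:event}

For this construction only, extend the data to an infinite sequence of independent episodes and let the algorithm continue with the same $\iota$. Almost surely, cells with $p=0$ are never visited and all other cells are visited infinitely often. For each cell with $p>0$, apply Lemma~\ref{lem:bernstein} with $t\defn8\iota$ to the sequences below. Here $I\subseteq[K]$ is any nonempty interval, $n\in[K]$, and $m$ is any epoch that starts by episode $K$. For \LCBQ, only (a) and (b) are used.

\begin{center}
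\renewcommand{\arraystretch}{1.3}
\begin{tabular}{clcc}
\toprule
 & sequence & weights & $R$\\
\midrule
(a) & the indicators that episode $k$ visits the cell, $k\in I$ & uniform & $1$\\
(b) & $f_i(s_i')$, $i\in[n]$ & $\eta_i^n$ & $H$\\
(c) & $(f_i-g_i)(s_i')$, $i\in[n]$ & $\eta_i^n$ & $H$\\
(d) & $V_{h+1}^{2^m-1}(s_i')$, for the first $n$ visits from the start of epoch $m$ on & uniform & $H$\\
(e) & $(g_i^+(s_i')-Pf^\star)^2$, $i\in[n]$ & uniform & $H^2$\\
\bottomrule
\end{tabular}
\end{center}

We do not yet know that the iterates are at most $H$. In (b)--(e) we therefore replace each iterate by its entrywise minimum with $H$. By (P1) and (P3), the terms then lie in $[0,R]$. The proof of Lemma~\ref{lem:pessimism} shows that on $\cE$ this truncation has no effect during the first $K$ episodes.

The terms in (a) are independent with mean $p$. In (b)--(e), we condition on the history just before the relevant next state is drawn. The vector being evaluated is then known, and the next state has law $P$. So the lemma applies in every row, with $w$ equal to the largest weight.

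Let $\cE$ be the event that all these applications succeed and that no cell with $p=0$ is visited. There are at most $5K^2$ applications per cell, each of length at most $K$. As $SAT\ge2$,
\[
\mathbb P(\cE^{\mathrm c})\le10\,SAHK^4e^{-8\iota}\le10\,\delta\,(SAT)^{-4}\le\delta .
\]

\section{Proof of main lemmas}

\subsection{Proof of Lemma~\ref{lem:clock}}\label{app:clock}

Apply \eqref{eq:relative} to (a) with $I=[k-1]$ and $\lambda=1/(4H)$. This gives $|N^k-(k-1)p|\le N^k/(4H)+24Ht$, which also holds for $k=1$. Since $L=100H^2t$,
\[
|n-kp|\le\frac{n}{4H}+25Ht=\frac{n+L}{4H}.
\]
If $\max\{n,kp\}>L$, the right-hand side is at most $\max\{n,kp\}/(2H)$. The ratio of the smaller of $n$ and $kp$ to the larger is then at least $1-1/(2H)\ge1/\kappa$.\qed

\subsection{Proof of Lemma~\ref{lem:pessimism}}\label{app:pessimism}

We argue by backward induction on $h$. Suppose that $V_{h+1}^k\le V_{h+1}^{\pi^k}$ for all $k\in[K+1]$, which is trivial for $h=H$. Then these iterates are at most $H$, so the truncation has no effect at step $h$. Fix a cell at step $h$, and let $1\le n\le N^{K+1}$.

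\paragraph{Step 1: the martingale terms.}
Apply \eqref{eq:bern} to (b) and (c), with $w=\eta_n\le\min\{1,2H/n\}$. We get $|\xi_n|\le6Ht\sqrt{\eta_n}\lesssim\sqrt{H^3\iota^2/n}$, so $|\xi_n|\le\beta_n$ for large $\cb$ by \eqref{eq:rates}. We also get
\begin{equation}\label{eq:adv-noise}
\Big|\avg{(f_i-g_i)(s_i')-P(f_i-g_i)}\Big|\lesssim\sqrt{\frac{H\iota\,v_n^\adv}{n}}+\frac{H^2\iota}{n}.
\end{equation}

\paragraph{Step 2: the reference term.}
Let $\zeta_i\defn|\overline\mu_i-Pg_i|\le H$. We claim that
\begin{equation}\label{eq:ref-noise}
i\,\zeta_i\lesssim\sqrt{n\iota\,v_n^\re}+H\iota\qquad\text{for all }i\le n .
\end{equation}
In the first epoch, $\zeta_i=0$. Suppose that visit $i$ lies in epoch $m\ge2$, and that the cell had $\ell$ visits in epoch $m-1$.

If $\ell\ge1$, then $\overline\mu_i$ is the sample mean in (d) for the first $\ell$ visits of epoch $m-1$, and the corresponding true mean is $Pg_i$. These $\ell$ observations are among the $n$ observations $g_j^+(s_j')$ that define $v_n^\re$. The sum of squared deviations from the sample mean cannot decrease when observations are added, so theirs is at most $nv_n^\re$. Thus \eqref{eq:bern} gives
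\[
\ell\,\zeta_i\lesssim\sqrt{n\iota\,v_n^\re}+H\iota ,
\]
and this is trivially true for $\ell=0$ as well.

Next apply \eqref{eq:relative} with $\lambda=1/2$ to (a), for $I=[k_i]$ and for $I$ equal to epoch $m-1$. We obtain $i\lesssim k_ip+\iota$ and $2^{m-1}p\lesssim\ell+\iota$. Since $k_i<2^{m+1}$, it follows that $i\lesssim\ell+\iota$. Hence $i\zeta_i\lesssim\ell\zeta_i+H\iota$, which proves \eqref{eq:ref-noise}.

Divide \eqref{eq:ref-noise} by $i$, average using $\avg{1/i}\le2/n$, and add \eqref{eq:adv-noise}. This yields
\[
|\overline\xi_n|\lesssim\sqrt{\frac{\iota}{n}}\Big(\sqrt{v_n^\re}+\sqrt{Hv_n^\adv}\Big)+\frac{H^2\iota}{n}\le\frac{\overline\beta_n}{\cb}.
\]
So $|\overline\xi_n|\le\overline\beta_n$ once $\cb$ exceeds an absolute constant.

\paragraph{Step 3: closing the induction.}
Fix $k$ and $s$, and consider the cell $(h,s,\pi_h^k(s))$. By \eqref{eq:unroll}, the two steps above and (P1), each of its estimates with $n\le N^k$ is at most $r+\avg{Pf_i}\le r+PV_{h+1}^k$. The last expression is nonnegative. So (P2) and the induction hypothesis give
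\[
V_h^k(s)\le r+PV_{h+1}^k\le r+PV_{h+1}^{\pi^k}=V_h^{\pi^k}(s)\le V_h^\star(s).
\]
This completes the induction.\qed

\subsection{Proof of Lemma~\ref{lem:penalty}}\label{app:penalty}

By (P3) and Lemma~\ref{lem:pessimism}, $0\le g_i\le g_i^+\le f_i\le f^\star\le H$. Note also that $y\ge H^3\iota$.

For the advantage, apply \eqref{eq:relative} with $\lambda=1/2$ to (c), and then use \eqref{eq:envelope} and \eqref{eq:rates}:
\[
nv_n^\adv\le nH\avg{(f_i-g_i)(s_i')}\lesssim nH\avg{P(f^\star-g_i)}+H^3\iota\lesssim Hy .
\]
For the reference, \eqref{eq:envelope} gives
\[
P(g_i^+-Pf^\star)^2\le2\sigma^2+2P(f^\star-g_i^+)^2\le2\sigma^2+2HP(f^\star-g_i)\le2\sigma^2+\frac{12Hy}{i}.
\]
Apply \eqref{eq:relative} with $\lambda=1/2$ to (e), and use $\sum_{i\le n}1/i\le1+\log K\lesssim\iota$:
\[
nv_n^\re\le\sum_{i=1}^n\big(g_i^+(s_i')-Pf^\star\big)^2\lesssim\sum_{i=1}^n\Big(\sigma^2+\frac{Hy}{i}\Big)+H^2\iota\lesssim n\sigma^2+H\iota y .
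\]
Substituting both bounds into $\overline\beta_n$ and using \eqref{eq:rates}, we find
\[
4n\overline\beta_n\le c\Big(\sqrt{n\sigma^2\iota}+H\iota\sqrt y+H^{7/4}\iota\,n^{1/4}+H^2\iota\Big).
\]
By the AM--GM inequality, $cH\iota\sqrt y\le y/H+c^2H^3\iota^2$ and $H^{7/4}\iota\,n^{1/4}\le\sqrt{nH\iota}+H^3\iota^{3/2}$. Since $\iota\ge\log2$, the lemma follows.\qed

\end{document}
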